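# Necessary and sufficient LMI conditions for robust $L_\infty$-induced linear deconvolution filtering of stable stochastic systems, with application to fault reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust peak-to-peak deconvolution for continuous-time Itô systems with state- and input-dependent noise, whose constant parameters lie in a polytope of mean-square stable plants. The available linear matrix inequality (LMI) conditions are only sufficient. We construct a family of LMIs, of fixed block size, that is also necessary. Some member is feasible at level $\gamma$ if and only if some causal linear filter with a kernel of bounded total variation has worst-case gain below $\gamma$. That filter may be time-varying or infinite-dimensional, but the LMIs return a stable, finite-dimensional, time-invariant one. When the sensors have their own noise channels, $N$ stages bring the certified level within $O(\ln N/N)$ of the linear optimum. The constant is controlled by norm and stability bounds alone, and the rate is sharp for the family. Two examples show that the earlier conditions can miss the optimum by an arbitrarily large factor. The results carry over to sensor fault reconstruction.

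**Keywords:** $L_\infty$-induced filtering; multiplicative noise; polytopic uncertainty; semidefinite duality; fault reconstruction

## 1. Introduction

A deconvolution filter estimates the unknown input of a system, or a combination of input and state, from its measured output. For persistent disturbances, the natural criterion is the ratio of the peak mean-square error to the peak mean-square input. Uncertainty in the model is commonly described by a polytope of constant parameters together with multiplicative white noise.

The LMI approach to peak-to-peak performance goes back to the $*$-norm of Abedor, Nagpal and Poolla [3]. Berman and Shaked [2] carried it over to state-multiplicative noise; see also [4]. Tabarraie [1] added input-dependent noise and treated deconvolution. The main result of [1], its Theorem 3, is a sufficient condition for a robust full-order filter, based on a parameter-dependent Lyapunov matrix and two tuning scalars. Vertex-dependent and polynomial Lyapunov matrices have also been used for the $H_\infty$ and $H_2$ criteria [5,6], and general asymptotically exact relaxations of robust LMIs are available [7,8].

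Such refinements cannot make the condition of [1] necessary, for two reasons. First, it weights the past of the disturbance with a single exponential, which is conservative even for deterministic plants [9]. Second, the order of the plant may be too low for the filter, as has been observed in $\ell_1$ control and in robust $H_2$ filtering [10,11]. For deterministic plants without uncertainty, Blanchini and Sznaier [12] obtained nearly optimal rational $L_1$ compensators from an Euler approximating system. We know of no necessary and sufficient condition for the problem of [1,2].

This paper gives one, under the hypotheses of [1]. Optimality is always meant among the causal linear filters defined in Section 2.

- Theorem 1 shows that a family of LMIs certifies exactly the levels above the optimal gain, with an explicit error bound.
- Theorem 2 gives the rate $\ln N/N$ when the sensors have their own noise channels. Section 7.2 shows that this rate is sharp for the family.
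- Theorem 3, under the same sensor condition, gives an $\varepsilon$-optimal filter from an LMI problem of polynomial size in the dimensions and the number of vertices, for fixed $\varepsilon$ and fixed bounds on the data.

We borrow the Euler system from [12], the subdivision of the polytope from [8], and a random-walk argument on the simplex from [13]. Semidefinite formulations in terms of second moments, and their realization by randomized feedback, are known in discrete-time control [14,15]. Two steps are specific to the present problem. One is a form of the dissipation inequalities in which the filter gains multiply no other unknown. The other converts an obstruction to the LMIs into a non-anticipative continuous-time disturbance that defeats a given filter.

**Notation.** We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_1$ for the $\ell_1$ norm, and $|v|_P^2=v^TPv$. The stacked column of $v$ and $w$ is $(v,w)$, and $*$ marks a symmetric block. For a random vector, $\|v\|=(E|v|^2)^{1/2}$. For a process, $\|v\|_\infty=\sup_{t\ge0}\|v(t)\|$. The simplex in $\mathbb R^s$ is $\Delta$, with vertices $\mathbf e_1,\dots,\mathbf e_s$. The scalar process $\beta$ is a Wiener process with respect to a filtration $(\mathcal F_t)$, and inputs are progressively measurable.

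## 2. Problem formulation

Let $u=(x,\omega)$, where $x\in\mathbb R^n$ is the state and $\omega\in\mathbb R^q$ is the exogenous input. The plant is

$$
dx=\mathbf Au\,dt+\mathbf Gu\,d\beta,\quad x(0)=0,\qquad y=\mathbf C_2u,\qquad z=\mathbf C_1u, \tag{1}
$$

with

$$
\mathbf A=[A\ \ B_1],\quad \mathbf G=[G_1\ \ G_2],\quad \mathbf C_2=[C_2\ \ D_2],\quad \mathbf C_1=[C_1\ \ D_{11}].
$$

The signal $y\in\mathbb R^r$ is measured and $z\in\mathbb R^m$ is to be estimated. The four matrices depend linearly on an unknown constant $\alpha\in\Delta$. As in [1], we assume throughout that (1) with $\omega=0$ is exponentially stable in mean square (ESMS) for every $\alpha\in\Delta$.

**Proposition 1** [16]. The plant is ESMS if and only if

$$
A^TX+XA+G_1^TXG_1=-I \tag{2}
$$

has a solution $X>0$. In that case the solution is unique.

Thus $X$ is continuous in $\alpha$. Fix any $b\ge1$ that bounds $|\mathbf A|$, $|\mathbf G|$, $|\mathbf C_1|$, $|\mathbf C_2|$ and $|X|$ on $\Delta$. **The letter $K$ denotes a number $(2b)^c$, where $c$ is an absolute constant that may grow from one occurrence to the next.** In particular, $K$ has no further dependence on $n,m,q,r,s$.

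**Definition 1.** A *linear filter* is a map

$$
\hat z(t)=\int_{[0,t]}H(t,d\tau)\,y(\tau), \tag{3}
$$

where the $H(t,\cdot)$ are deterministic matrix-valued measures, independent of $\alpha$, whose total variations have a finite supremum $\|H\|_{TV}$. With $\tilde z=z-\hat z$, put

$$
\gamma(H)=\sup_{\alpha\in\Delta}\ \sup_{\|\omega\|_\infty\le1}\|\tilde z\|_\infty,\qquad \gamma^*=\inf_H\gamma(H).
$$

This class contains the stable time-invariant filters of every order, including those of [1]. It also allows delays, sampling and time variation.

Some results use the following condition. It is not needed for Theorem 1.

**Condition (S).** For each $\alpha$ there is a matrix $D^+$ with $D_2D^+=I_r$, $B_1D^+=0$, $G_2D^+=0$ and $|D^+|\le b$.

**Remark 1.** Condition (S) says that the sensors have their own noise channels. It holds, for large enough $b$, under the usual assumptions $D_2D_2^T>0$, $B_1D_2^T=0$ and $G_2D_2^T=0$ on $\Delta$.

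Given an integer $N\ge1$, a step $h>0$ and gains $F_0,\dots,F_N\in\mathbb R^{m\times r}$, we use the filter

$$
h\,\dot{\hat x}_{k+1}=-\hat x_{k+1}+\hat x_k+F_ky\quad(0\le k<N),\qquad \hat z=\hat x_N+F_Ny, \tag{4}
$$

with $\hat x_0\equiv0$ and zero initial state. It has order $mN$ and all its poles are at $-1/h$. Its cascade with (1) is therefore ESMS.

## 3. Main results

Fix $N$, $h$ and $\lambda>0$. Put $J=[I_n\ \ 0]$ and $\mathbf A_h=J+h\mathbf A$. Besides the gains $F_k$, the unknowns are:

- scalars $\nu,\mu_0,\dots,\mu_N$;
- symmetric matrices $P_0,\dots,P_N\in\mathbb R^{n\times n}$ and $S_1,\dots,S_N\in\mathbb R^{m\times m}$;
- matrices $L_1,\dots,L_N\in\mathbb R^{m\times n}$.

With $L_0=0$ and $S_0=0$, define

$$
\Gamma=J^TP_0\mathbf A+\mathbf A^TP_0J+\mathbf G^TP_0\mathbf G+\lambda\operatorname{diag}(P_0,-\nu I_q),
$$

$$
\Xi_k=\begin{bmatrix}
\mathbf A_h^TP_{k+1}\mathbf A_h+h\mathbf G^TP_{k+1}\mathbf G-\operatorname{diag}(P_k,\mu_kI_q)&*&*\\
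L_{k+1}\mathbf A_h-L_kJ-F_k\mathbf C_2&S_k-S_{k+1}&*\\
hL_{k+1}\mathbf G&0&-hS_{k+1}
\end{bmatrix},
$$

$$
\Theta=\begin{bmatrix}
-\operatorname{diag}(P_N,\mu_NI_q)&*\\
\mathbf C_1-F_N\mathbf C_2-L_NJ&S_N-\gamma I_m
\end{bmatrix}.
$$

A *cell* is a finite set $\mathcal C\subset\Delta$, and its diameter is measured in $|\cdot|_1$. The conditions on a cell are

$$
\Gamma<0,\quad \Xi_k<0\ \ (0\le k<N),\quad \Theta<0\quad\text{for all }\alpha\in\mathcal C,\qquad \nu+\sum_{k=0}^N\mu_k<\gamma. \tag{5}
$$

They are linear jointly in the unknowns, the gains and $\gamma$. Each has order at most $n+q+2m$.

**Lemma 1.** If (5) holds, then the filter (4) satisfies

$$
\|\tilde z\|_\infty^2\le\gamma\Big(\nu+\sum_k\mu_k\Big)\|\omega\|_\infty^2
$$

for every $\alpha$ in the convex hull of $\mathcal C$.

**Proof.** See Appendix A.

**Remark 2.** The inequality $\Gamma<0$ is the dissipation inequality of [1,2]. Here it accounts only for the remote past, while each of the $N$ later stages has its own multiplier $\mu_k$. Since the gains multiply only plant data, all the other unknowns may change from cell to cell.

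The converse is the central step of the paper.

**Lemma 2.** Let $H$ be a linear filter, let $\lambda=1/(4b)$, and let $h,\delta\le1/(20b^3)$. In each of the following cases there are gains $F_0,\dots,F_N$ with which (5) is solvable on *every* cell of diameter at most $\delta$.

(a) $\gamma>\gamma(H)+K(1+\|H\|_{TV})\big(\sqrt h+\delta+1/(Nh)\big)$.

(b) Condition (S) holds and $\gamma>\gamma(H)+K(1+\gamma(H))\big(h+\delta+e^{-Nh/K}\big)$.

**Proof.** See Appendix C, which uses the estimates of Appendix B.

## 4. Robust stochastic $L_\infty$-induced deconvolution filter

For an integer $d\ge1$, consider the cells

$$
\mathcal C_\kappa=\Big\{\frac{\kappa+s\mathbf e_i}{ds}:1\le i\le s\Big\},\qquad \kappa\in\mathbb Z_{\ge0}^s,\quad|\kappa|_1=(d-1)s. \tag{6}
$$

There are at most $(ed)^s$ of them, each of diameter at most $2/d$. Let $\mathcal L(N,h,d,\lambda)$ be the system obtained by imposing (5) on all these cells. The gains and $\gamma$ are common to the cells, and the other unknowns are separate.

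**Theorem 1.** (*Exact robust filtering*) Let (1) be ESMS on $\Delta$ and let $\gamma>0$. The following are equivalent.

(i) Some linear filter has $\gamma(H)<\gamma$.

(ii) Some stable, finite-dimensional, time-invariant filter has $\gamma(H)<\gamma$.

(iii) $\mathcal L(N,h,d,\lambda)$ is feasible at level $\gamma$ for some $N,h,d,\lambda$.

Any solution of (iii) gives a filter as in (ii), namely (4). Moreover, let $\lambda=1/(4b)$ and $h,2/d\le1/(20b^3)$. Then the system is feasible as soon as some linear filter $H$ satisfies

$$
\gamma>\gamma(H)+K(1+\|H\|_{TV})\Big(\sqrt h+\frac1d+\frac1{Nh}\Big). \tag{7}
$$

**Proof.** See Appendix D.

**Remark 3.** Every level certified by [1, Theorem 3] is certified by Theorem 1, because the strict LMIs of [1] imply (i). The converse fails by an unbounded factor (Section 7). The price is a filter order that grows with the accuracy.

**Remark 4.** No line search is needed. Since $b$ may be overestimated, any sufficiently small $\lambda$ will do. For such a $\lambda$, the choice $h=N^{-2/3}$, $d=\lceil N^{1/3}\rceil$ makes the least certified level tend to $\gamma^*$. We do not claim that $\gamma^*$ is attained.

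## 5. Improved bounds in the presence of sensor noise

Under (S), the error is of first order in $h$, exponentially small in $Nh$, and independent of $\|H\|_{TV}$.

**Theorem 2.** Let (1) be ESMS on $\Delta$ and satisfy (S). Let $\lambda=1/(4b)$ and $h,2/d\le1/(20b^3)$. Then $\mathcal L(N,h,d,\lambda)$ is feasible for every

$$
\gamma>\gamma^*+K\Big(h+\frac1d+e^{-Nh/K}\Big). \tag{8}
$$

In particular, with $h=K\ln N/N$ and $d=N$, the infimum of the certified levels is $\gamma^*+O(\ln N/N)$. The implied constant is polynomial in $b$.

**Proof.** See Appendix D.

The number of cells in (6) is exponential in $s$. If a valid $b$ is known, this can be avoided. Let $\Delta_d$ be the set of points of $\Delta$ whose coordinates are multiples of $1/d$.

**Theorem 3.** Let (1) be ESMS on $\Delta$ and satisfy (S). There is a $K$ such that the following holds for $0<\varepsilon\le1$. Put

$$
\lambda=\frac1{4b},\qquad h=\frac\varepsilon K,\qquad N=\Big\lceil\frac{K^2}\varepsilon\ln\frac K\varepsilon\Big\rceil,\qquad d=\Big\lceil\frac K\varepsilon\Big\rceil .
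$$

Impose (5), with common gains and level, on the one-point cells $\{\alpha\}$, $\alpha\in\Delta_d$.

(a) These LMIs are feasible at $\gamma=\gamma^*+\varepsilon/2$.

(b) For any solution with $\gamma\le\gamma^*+\varepsilon/2$, the filter (4) has gain at most $\gamma^*+\varepsilon$ on the whole polytope.

**Proof.** See Appendix E.

**Remark 5.** There are $(N+3)\binom{s+d-1}{d}$ inequalities, and the binomial coefficient is at most $\min\{s^d,(d+1)^{s-1}\}$. The problem size is thus polynomial in $n,m,q,r,s$ for fixed $b$ and $\varepsilon$. It is polynomial in $n,m,q,r,b,1/\varepsilon$ for fixed $s$. For given $b$ and $\varepsilon$, the filter order does not depend on $n$ or $s$.

**Remark 6.** Unless P = NP, $\gamma^*$ cannot be approximated in time polynomial in both the input size and $1/\varepsilon$, even under (S) with $b=2$. Let $Z$ be the adjacency matrix of a graph with $s$ vertices and clique number $\ell$, and take

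$$
\dot x=-x+\alpha\omega_1,\qquad z=s^{-1/2}\alpha^TZx,\qquad y=\omega_2 .
$$

The zero filter is optimal, since $y=0$ when $\omega_2=0$. The Motzkin–Straus identity $\max_\Delta\alpha^TZ\alpha=1-1/\ell$ [17] gives $\gamma^*=s^{-1/2}(1-1/\ell)$. Accuracy $s^{-5/2}/2$ therefore determines $\ell$.

## 6. Application to fault reconstruction

As in [1], suppose that the measurements split into a sound part and a part affected by a bounded fault $f$:

$$
y_1=C_{21}x+D_{21}\omega,\qquad y_2=C_{22}x+D_{22}\omega+\Phi f,
$$

where $\Phi$ is known and invertible. Consider reconstructors $\hat f=H_1y_1+H_2y_2$, with $H_1,H_2$ linear filters, that return $\hat f=f$ for every $f$ when $\omega=0$. This requirement forces $H_2=\Phi^{-1}$. Put

$$
y=y_1,\qquad z=\Phi^{-1}(C_{22}x+D_{22}\omega),\qquad \hat z=-H_1y_1 .
$$

Then $\hat f-f=z-\hat z$, and Theorem 1 gives the following.

**Corollary 1.** For a plant that is ESMS on $\Delta$, such a reconstructor with worst-case gain below $\gamma$ from $\omega$ to $\hat f-f$ exists if and only if some $\mathcal L(N,h,d,\lambda)$ is feasible at level $\gamma$ for these $y$ and $z$. One may take $\hat f=\Phi^{-1}y_2-\hat z$, with $\hat z$ from (4).

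## 7. Illustrative examples

Both examples satisfy (S) and are solved analytically.

### 7.1. Full-order filters can be arbitrarily poor

Let $n=1$, $s=2$ and $0<\varepsilon\le1$, and take

$$
dx=(-x+\omega_0)dt+\varepsilon x\,d\beta,\qquad z=x,\qquad y_j=\alpha_j\big(\omega_0+(j-1)x\big)+\varepsilon\omega_j\quad(j=1,2).
$$

For $\|\omega\|_\infty\le1$ we have $\frac d{dt}Ex^2\le-\frac12Ex^2+2$, so $\|x\|_\infty\le2$. Use the filter $\dot{\hat x}_j=-j\hat x_j+y_j$, $\hat z=\hat x_1+\hat x_2$. The variables $\tilde x_j=\alpha_jx-\hat x_j$ add up to $\tilde z$ and satisfy

$$
d\tilde x_j=(-j\tilde x_j-\varepsilon\omega_j)dt+\alpha_j\varepsilon x\,d\beta .
$$

Hence $\|\tilde x_j\|_\infty\le\varepsilon/j+\sqrt2\alpha_j\varepsilon$, and $\gamma^*<3\varepsilon$.

Now take any stable first-order filter, with pole $-a$, transfer functions $f_1,f_2$ and gain $\gamma$. At $\alpha=\mathbf e_j$, the transfer function from a deterministic $\omega_0$ to $E\tilde z$ is

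$$
\frac{\sigma+j}{\sigma+1}\Big(\frac1{\sigma+j}-f_j(\sigma)\Big).
$$

Its modulus is at most $\gamma$ for $\sigma\in[0,\infty]$, as one sees by applying $\omega_0(t)=e^{\sigma(t-t')}$ on $[0,t']$ and letting $t'\to\infty$. So $|f_j(\sigma)-1/(\sigma+j)|\le\gamma$.

With $\rho=a/(a+1)$, both $f_j$ satisfy $f_j(1)=\rho f_j(0)+(1-\rho)f_j(\infty)$. It follows that $|\frac12-\rho|\le2\gamma$ and $|\frac13-\frac\rho2|\le2\gamma$, whence $\gamma\ge1/36$.

Thus the true gain of every filter produced by [1, Theorem 3] exceeds $\gamma^*/(108\varepsilon)$. The levels certified by Theorem 1 converge to $\gamma^*$.

### 7.2. A single exponential weight, and sharpness of the rate

Let $s=1$ and $0<\varepsilon\le1/2$, and take

$$
dx_1=-x_1dt+\omega_1d\beta,\qquad dx_2=-\varepsilon x_2dt+\sqrt\varepsilon\,\omega_1d\beta,\qquad z=x,\qquad y=\omega_2 .
$$

The zero filter has gain $1$. The input $\omega=(1,0)$ gives $y=0$ and $E|z|^2\to1$, so $\gamma^*=1$.

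In the notation of [1], its Lemma 1 requires

$$
\lambda<2\varepsilon,\qquad \tilde G_2^TQ\tilde G_2<\mu I<\gamma I,\qquad \tilde C^T\tilde C<\gamma\lambda Q .
$$

Evaluating the last inequality on the first column of $\tilde G_2$ gives $1+\varepsilon<2\varepsilon\gamma^2$. That lemma therefore certifies no level below $(2\varepsilon)^{-1/2}$, whatever the order of the filter.

Next fix $\varepsilon=1/2$. We show that every solution of (5), for any $h$ and $\lambda$, has

$$
\gamma^2>1+\frac{\ln N}{32N}. \tag{9}
$$

The diagonal blocks of $\Gamma<0$ give $\lambda<1$ and $|\xi_0|_{P_0}^2<\nu$ for $\xi_0=(1,2^{-1/2})$. Run the recursion $\xi_{k+1}=\mathbf A_hu_k+\mathbf Gu_k\beta_k$, where $u_k=(\xi_k,1,0)$ and the $\beta_k$ are independent $\mathcal N(0,h)$ variables. Since $\mathbf C_2u_k=0$, inequalities (A.3) and (A.4) with $\hat x=0$ give $E|\xi_N|^2<\gamma^2$.

The second coordinate of $\xi_k$ has second moment at least $1/2$ for all $k$. Write the second moment of the first coordinate as $\frac12+D_k$. Then

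$$
D_0=\tfrac12,\qquad D_{k+1}=(1-h)^2D_k+h^2/2 .
$$

If $h>1/2$, then $D_N\ge1/8$. Otherwise the fixed point $h/(4-2h)$ lies in $[h/4,1/6]$, so $D_N\ge h/4+e^{-4Nh}/3$. Separating the cases $h\ge\ln N/(8N)$ and $h<\ln N/(8N)$ gives (9).

The rate in Theorem 2 is therefore sharp for these LMIs. This is not a lower bound on the order of an arbitrary filter.

## 8. Conclusions

For mean-square stable polytopic Itô systems with constant parameters, the levels above the optimal linear peak-to-peak gain are exactly those certified by the LMIs (5) on a sufficiently fine subdivision. Time variation and infinite-dimensional dynamics do not lower that optimum. Under Condition (S), the certified levels converge at the rate $\ln N/N$, which is sharp for the family. Nonlinear filters, and the best rate without (S), are not addressed here.

## Appendix A. Proof of Lemma 1

The diagonal blocks of $\Theta,\Xi_{N-1},\dots,\Xi_0,\Gamma$, taken in that order, show that all $P_k$ and $S_1,\dots,S_N$ are positive definite and that all $\mu_k$ and $\nu$ are positive. Hence $\Gamma$, $\Xi_k$ and $\Theta$ are matrix-convex in $\alpha$, and (5) holds on the convex hull of $\mathcal C$. Fix $\alpha$ there and put

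$$
W_k(x,\zeta)=|x|_{P_k}^2+2\zeta^TL_kx-|\zeta|_{S_k}^2 .
$$

The quadratic forms of $\Xi_k$ at $(u,\zeta,\eta)$ and of $\Theta$ at $(u,\zeta)$ are, respectively,

$$
W_{k+1}(\mathbf A_hu,\zeta)+hW_{k+1}(\mathbf Gu,\eta)-2\zeta^TF_k\mathbf C_2u-W_k(x,\zeta)-\mu_k|\omega|^2, \tag{A.1}
$$

$$
2\zeta^T(\mathbf C_1-F_N\mathbf C_2)u-\gamma|\zeta|^2-W_N(x,\zeta)-\mu_N|\omega|^2 . \tag{A.2}
$$

Define $V_0(x,0)=|x|_{P_0}^2$ and, for $k\ge1$,

$$
V_k(x,\hat x)=\max_\zeta\big[W_k(x,\zeta)-2\zeta^T\hat x\big]=|x|_{P_k}^2+|L_kx-\hat x|_{S_k^{-1}}^2 .
$$

Both (A.1) and (A.2) are nonpositive. Move the last two terms of each to the right-hand side, subtract $2\zeta^T\hat x$ from both sides, and maximize over $\zeta$ and $\eta$. This gives

$$
V_{k+1}(\mathbf A_hu,\hat x+F_ky)+hV_{k+1}(\mathbf Gu,0)\le V_k(x,\hat x)+\mu_k|\omega|^2, \tag{A.3}
$$

$$
\gamma^{-1}|z-F_Ny-\hat x|^2\le V_N(x,\hat x)+\mu_N|\omega|^2, \tag{A.4}
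$$

where $\hat x=0$ when $k=0$.

Let $\|\omega\|_\infty\le1$ and $v_k(t)=EV_k(x(t),\hat x_k(t))$. By (4),

$$
(\mathbf A_hu,\hat x_k+F_ky)=(x,\hat x_{k+1})+h(\mathbf Au,\dot{\hat x}_{k+1}).
$$

The convex function $V_{k+1}$ lies above its tangent at $(x,\hat x_{k+1})$, and its Itô correction is $V_{k+1}(\mathbf Gu,0)$. So (A.3) and Itô's formula give, for almost every $t$,

$$
h\dot v_{k+1}+v_{k+1}\le v_k+\mu_k .
$$

Likewise, $\Gamma<0$ gives $\dot v_0+\lambda v_0\le\lambda\nu$. All $v_k$ start at zero, so by induction $v_k\le\nu+\sum_{j<k}\mu_j$. Taking expectations in (A.4) with $\hat x=\hat x_N$ completes the proof. ∎

## Appendix B. Auxiliary estimates

In this appendix $\alpha$ is fixed and $h\le1/(20b^3)$. Put

$$
t_k=1+kh,\qquad I_k=[t_k,t_{k+1}),\qquad \beta_k=\beta(t_{k+1})-\beta(t_k),\qquad E_k=E[\,\cdot\mid\mathcal F_{t_k}].
$$

Testing (2) on an eigenvector of $X$ shows that $I/(2b)\le X\le bI$.

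**Lemma 3.** (a) If $dv=(Av+p)dt+(G_1v+p')d\beta$ and $v(0)=0$, then $\|v\|_\infty\le K(\|p\|_\infty+\|p'\|_\infty)$.

(b) Let $v_0=0$ and $v_{k+1}=v_k+h(Av_k+p_k)+(G_1v_k+p_k')\beta_k$, where $p_k,p_k'$ are $\mathcal F_{t_k}$-measurable with $\|p_k\|,\|p_k'\|\le\pi_k$. If $\pi_{k+1}\ge(1-h/(8b))\pi_k$ for all $k$, then $\|v_k\|\le K\pi_k$.

**Proof.** By (2) and Young's inequality,

$$
2v^TX(Av+p)+|G_1v+p'|_X^2+h|Av+p|_X^2\le-\frac1{2b}|v|_X^2+K(|p|^2+|p'|^2).
$$

Part (a) follows from Itô's formula. In (b) we obtain

$$
E|v_{k+1}|_X^2\le\Big(1-\frac h{2b}\Big)E|v_k|_X^2+Kh\pi_k^2 .
$$

Since $\pi_{k+1}^2\ge(1-h/(4b))\pi_k^2$, induction gives $E|v_k|_X^2\le4bK\pi_k^2$. ∎

Define closed subspaces of $L^2(\mathcal F_{t_k})$ by

$$
\mathcal H_0=L^2(\mathcal F_1),\qquad \mathcal H_{k+1}=\mathcal H_k\oplus\mathcal H_k\beta_k .
$$

Let $\Pi_k$ be the orthogonal projection onto $\mathcal H_k$, applied componentwise. This is the "toy Fock space" construction; see [18]. We have $\Pi_k=\Pi_kE_k$ and

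$$
\Pi_{k+1}f=\Pi_kf+h^{-1}\Pi_k\big(E_k[f\beta_k]\big)\beta_k . \tag{B.1}
$$

**Lemma 4.** Let $\bar\omega_k\in\mathcal H_k$ with $\|\bar\omega_k\|\le1$ for $0\le k\le N$. Let $x$ solve (1) for the input that equals $\bar\omega_k$ on $I_k$ and vanishes elsewhere. Define $\bar x_0=0$ and $\bar x_{k+1}=\mathbf A_h\bar u_k+\mathbf G\bar u_k\beta_k$, where $\bar u_k=(\bar x_k,\bar\omega_k)$. Then, for $t\in I_k$,

$$
\|x(t)-\bar x_k\|\le K\sqrt h,\qquad \|\Pi_kx(t)-\bar x_k\|\le Kh .
$$

**Proof.** Lemma 3 bounds $\|x\|_\infty$ and $\|\bar x_k\|$ by $K$. On $I_k$ put

$$
\bar x(t)=\bar x_k+(t-t_k)\mathbf A\bar u_k+\mathbf G\bar u_k\big(\beta(t)-\beta(t_k)\big),
$$

so that $\|\bar x(t)-\bar x_k\|\le K\sqrt h$. Lemma 3(a) applies to $x-\bar x$, with $p=A(\bar x(t)-\bar x_k)$ and $p'=G_1(\bar x(t)-\bar x_k)$. This proves the first estimate.

For the second, (1) gives, on $I_k$,

$$
\|x(t)-x(t_k)\|\le K\sqrt h,\qquad \|E_kx(t)-x(t_k)\|\le Kh .
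$$

Also $\|E_k[f\beta_k]\|\le\sqrt h\|f\|$ for every $f\in L^2$. Hence

$$
E_kx(t_{k+1})=x(t_k)+h\big(\mathbf Au(t_k)+p_k\big),
$$

$$
E_k[x(t_{k+1})\beta_k]=\int_{I_k}\Big(AE_k\big[(x(t)-x(t_k))\beta_k\big]+\mathbf GE_ku(t)\Big)dt=h\big(\mathbf Gu(t_k)+p_k'\big),
$$

with $\|p_k\|,\|p_k'\|\le Kh$. By (B.1), $v_k=\Pi_kx(t_k)-\bar x_k$ obeys the recursion of Lemma 3(b), with forcing terms $\Pi_kp_k$ and $\Pi_kp_k'$. Thus $\|v_k\|\le Kh$. Finally, $\|\Pi_k(x(t)-x(t_k))\|\le\|E_kx(t)-x(t_k)\|\le Kh$. ∎

## Appendix C. Proof of Lemma 2

**Step 1: the gains.** In case (a), put $\phi_k=k/N$. In case (b), put $\phi_k=1-(1-\theta h)^k$, where $\theta\in(0,1/(8b)]$ will be chosen in Step 7 as a function of $b$ alone. No constant $K$ before that choice depends on $\theta$.

Let $\sigma_k=(\phi_{k+1}-\phi_k)/h$. It equals $1/(Nh)$ in case (a) and $\theta(1-\phi_k)$ in case (b). Define

$$
F_k=\phi_k\,H\big(t_N,\,I_k\cap[0,t_N]\big),\qquad 0\le k\le N. \tag{C.1}
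$$

These gains do not depend on the cell.

Fix a cell $\{\alpha^1,\alpha^2,\dots\}$ of diameter at most $\delta$. A superscript $i$ on a plant matrix means evaluation at $\alpha^i$. Plant matrices without a superscript, and $X$, are evaluated at $\alpha^1$. Thus $|\mathbf A^i-\mathbf A|\le b\delta$, and similarly for $\mathbf G,\mathbf C_1,\mathbf C_2$.

**Step 2: the remote past.** By (2),

$$
2x^TX\mathbf A^iu+|\mathbf G^iu|_X^2+h|\mathbf A^iu|_X^2\le-|x|^2+4b^3|x||\omega|+b^3|\omega|^2+b^3(4\delta+h)|u|^2 .
$$

The right side is at most $-\frac12|x|^2+(17b^6+\frac14)|\omega|^2$. Therefore $R=\lambda X/(18b^6)$ satisfies $R\ge I/K$ and

$$
2x^TR\mathbf A^iu+|\mathbf G^iu|_R^2+h|\mathbf A^iu|_R^2+\lambda|x|_R^2-\lambda|\omega|^2<0\qquad(u\ne0). \tag{C.2}
$$

We restrict $P_0$ to the form $\nu R$. Then $\Gamma<0$ on the cell whenever $\nu>0$.

**Step 3: duality.** With the gains and $\gamma$ fixed, let $p^*$ be the infimum of $\nu+\sum_k\mu_k$ subject to $\Xi_k^i<0$ and $\Theta^i<0$ for all $k,i$. These constraints force $\nu>0$ and $\mu_k>0$, so $p^*\ge0$. It suffices to prove $p^*<\gamma$.

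The constraints are strictly feasible. Take $L_k=0$ and $S_k=k\gamma I/(N+1)$, and then choose $(P_N,\mu_N),\dots,(P_1,\mu_1),(\nu,\mu_0)$ successively large enough.

A strictly feasible semidefinite program that is bounded below has a solvable dual with the same value [19]. Hence there are matrices $\Sigma_k^i\ge0$, $0\le k\le N$, such that

$$
\nu+\sum_k\mu_k+\sum_i\Big(\sum_{k<N}\operatorname{tr}\Sigma_k^i\Xi_k^i+\operatorname{tr}\Sigma_N^i\Theta^i\Big)=p^*
$$

identically in the unknowns.

Regard $\Sigma_k^i$ as the second-moment matrix of a vector $(x,\omega,\zeta,\eta)$, with $\eta$ absent when $k=N$. Write $E_{k,i}$ for the corresponding expectation of quadratic expressions, and put $v^{\otimes2}=vv^T$. Comparing coefficients by means of (A.1) and (A.2) gives

$$
\sum_iE_{k,i}|\omega|^2=1,\qquad \sum_iE_{0,i}|x|_R^2=1, \tag{C.3}
$$

$$
\sum_iE_{k+1,i}(x,\zeta)^{\otimes2}=\sum_iE_{k,i}\Big[(\mathbf A_h^iu,\zeta)^{\otimes2}+h(\mathbf G^iu,\eta)^{\otimes2}\Big], \tag{C.4}
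$$

$$
p^*=\sum_i\Big(E_{N,i}\big[2\zeta^T\mathbf C_1^iu-\gamma|\zeta|^2\big]-2\sum_{k=0}^NE_{k,i}\,\zeta^TF_k\mathbf C_2^iu\Big). \tag{C.5}
$$

**Step 4: realization of the dual solution.** We construct vectors $w_k=(u_k^i,\zeta_k^i,\eta_k^i)_i$, with components in $\mathcal H_k$, whose second-moment matrices are the block-diagonal matrices $\Sigma_k=\operatorname{diag}_i\Sigma_k^i$. Write $u_k=(x_k,\omega_k)$, $\zeta_k$ and $\eta_k$ for the sums over $i$, and put

$$
a_k=\sum_i\mathbf A^iu_k^i,\qquad g_k=\sum_i\mathbf G^iu_k^i,\qquad y_k=\sum_i\mathbf C_2^iu_k^i,\qquad z_N=\sum_i\mathbf C_1^iu_N^i .
$$

Normalized increments of $\beta$ on $[0,1]$ supply independent standard Gaussian vectors $\chi_0,\dots,\chi_N$ of any required dimensions. Set $w_0=\Sigma_0^{1/2}\chi_0$.

Given $w_k$, let

$$
\xi=(x_k+ha_k+g_k\beta_k,\ \zeta_k+\eta_k\beta_k).
$$

Let $U$ be the matrix that extracts $\sum_i(x^i,\zeta^i)$ from a vector of the size of $w_{k+1}$. Different blocks of $w_k$ are orthogonal, so (C.4) says that $E\xi\xi^T=Y:=U\Sigma_{k+1}U^T$. With the pseudoinverse $Y^\dagger$, put $M=\Sigma_{k+1}U^TY^\dagger$ and

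$$
w_{k+1}=M\xi+(\Sigma_{k+1}-MYM^T)^{1/2}\chi_{k+1}.
$$

The matrix under the root is a Schur complement, hence positive semidefinite, and $U$ annihilates it. Since $\chi_{k+1}$ is independent of $\xi$, the second-moment matrix of $w_{k+1}$ is $\Sigma_{k+1}$. Also $Uw_{k+1}=YY^\dagger\xi=\xi$ almost surely. Thus

$$
x_{k+1}=x_k+ha_k+g_k\beta_k,\qquad \zeta_{k+1}=\zeta_k+\eta_k\beta_k . \tag{C.6}
$$

In particular, $(\zeta_k)$ is a martingale, so $E\zeta_k^TF_ky_k=E\zeta_N^TF_ky_k$. Put $\tilde z_N=z_N-\sum_{k=0}^NF_ky_k$, which lies in $\mathcal H_N$. Then (C.5) becomes

$$
p^*=2E\zeta_N^T\tilde z_N-\gamma\|\zeta_N\|^2\le\|\tilde z_N\|^2/\gamma .
$$

It remains to show that $\|\tilde z_N\|<\gamma$.

**Step 5: a continuous-time disturbance.** By (C.3), $\|\omega_k\|=1$ and $E|x_0|_R^2=1$. By (C.2) and (C.4),

$$
E|x_{k+1}|_R^2\le(1-h\lambda)E|x_k|_R^2+h\lambda .
$$

Hence $\|u_k\|\le K$ for all $k$. Orthogonality of the blocks then gives $\|a_k\|,\|g_k\|\le K$ and

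$$
\|a_k-\mathbf Au_k\|,\ \|g_k-\mathbf Gu_k\|,\ \|y_k-\mathbf C_2u_k\|,\ \|z_N-\mathbf C_1u_N\|\le K\delta . \tag{C.7}
$$

Apply Lemma 4 to the plant at $\alpha^1$ with $\bar\omega_k=\phi_k\omega_k$. Denote the resulting state and input by $u^0(t)$. Since $\phi_0=0$, the difference $v_k=\bar x_k-\phi_kx_k$ starts at zero. By (C.6), it obeys the recursion of Lemma 3(b) with

$$
p_k=\phi_k(\mathbf Au_k-a_k)-\sigma_k(x_k+ha_k),\qquad p_k'=\phi_k(\mathbf Gu_k-g_k)-h\sigma_kg_k .
$$

We may take $\pi_k=K(\delta+\sigma_k)$, which meets the hypothesis of that lemma in both cases. So $\|v_k\|\le K(\delta+\sigma_k)$.

Define the mismatches

$$
\varrho(t)=\phi_ky_k-\mathbf C_2u^0(t)\quad(t\in I_k),\qquad \varrho'=z_N-\mathbf C_1u^0(t_N).
$$

Lemma 4 and (C.7) yield, for $t\in I_k$,

$$
\|\varrho(t)\|\le K(\sqrt h+\delta+\sigma_k),\qquad \|\Pi_k\varrho(t)\|\le K(h+\delta+\sigma_k), \tag{C.8}
$$

$$
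\|\varrho'\|\le K(\sqrt h+\delta+\sigma_N+1-\phi_N),\qquad \|\Pi_N\varrho'\|\le K(h+\delta+\sigma_N+1-\phi_N). \tag{C.9}
$$

**Step 6: case (a).** The input in $u^0$ has peak norm at most one, and $u^0=0$ on $[0,1)$. The error of the filter $H$ for this input satisfies $\|\tilde z(t_N)\|\le\gamma(H)$. By (C.1),

$$
\tilde z_N=\tilde z(t_N)+\varrho'-\int_{[1,t_N]}H(t_N,d\tau)\varrho(\tau).
$$

Since $\phi_N=1$, Minkowski's inequality, (C.8) and (C.9) give

$$
\|\tilde z_N\|\le\gamma(H)+K(1+\|H\|_{TV})\big(\sqrt h+\delta+1/(Nh)\big)<\gamma .
$$

**Step 7: case (b).** We cancel the mismatch through the sensor noise. Use the input

$$
\omega(t)=\phi_k\omega_k+D^+\varrho(t)\qquad(t\in I_k,\ 0\le k\le N),
$$

set to zero elsewhere. It is non-anticipative. By (S), it produces the same state as before, and now $y(t)=\phi_ky_k$ exactly on $I_k$.

Because $\omega_k\in\mathcal H_k$, only $\Pi_k\varrho$ enters the cross term in $\|\omega(t)\|^2$. So (C.8) gives

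$$
\|\omega(t)\|^2\le\phi_k^2+2b\|\Pi_k\varrho(t)\|+b^2\|\varrho(t)\|^2\le\phi_k+K_1(h+\delta+\sigma_k),
$$

where $K_1\ge8b$ is a constant of type $K$ that is independent of $\theta$. Choose $\theta=1/K_1$. Then $K_1\sigma_k=1-\phi_k$, and therefore $\|\omega\|_\infty\le1+K_1(h+\delta)$.

For this input, (C.1) gives $\hat z(t_N)=\sum_kF_ky_k$, so

$$
\tilde z_N=\tilde z(t_N)+\varrho'-D_{11}D^+\varrho(t_N).
$$

Apply $\Pi_N$, which fixes $\tilde z_N$. Using (C.8), (C.9) and $\sigma_N\le1-\phi_N\le e^{-\theta Nh}$, we obtain

$$
\|\tilde z_N\|\le\gamma(H)\big(1+K_1(h+\delta)\big)+K\big(h+\delta+e^{-\theta Nh}\big)<\gamma .
$$

This completes the proof. ∎

## Appendix D. Proofs of Theorems 1 and 2

The convex hulls of the cells (6) cover $\Delta$. Indeed, $\sum_i\lfloor ds\alpha_i\rfloor>(d-1)s$, so there is an admissible $\kappa$ with $\kappa\le ds\alpha$ componentwise. Then $(ds\alpha-\kappa)/s\in\Delta$, which places $\alpha$ in the hull of $\mathcal C_\kappa$.

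As there are finitely many cells, Lemma 1 shows that any solution of (iii) gives a filter (4) with gain strictly below $\gamma$. Thus (iii) implies (ii), and (ii) trivially implies (i). Lemma 2(a) with $\delta=2/d$ proves the assertion about (7). Letting $h\to0$, $d\to\infty$ and $Nh\to\infty$ then shows that (i) implies (iii). This proves Theorem 1.

For Theorem 2, Lemma 3(a) applied with the zero filter gives $\gamma^*\le K$. Apply Lemma 2(b) with $\delta=2/d$ to filters whose gains tend to $\gamma^*$, and absorb the factor $1+\gamma^*$ into $K$. This gives (8). ∎

## Appendix E. Proof of Theorem 3

Lemma 2(b) with $\delta=0$, together with $\gamma^*\le K$, gives feasibility for all $\gamma>\gamma^*+K_0(h+e^{-Nh/K_0})$, where $K_0$ is of type $K$. Part (a) follows once the $K$ in the statement is at least $\max\{8K_0,20b^3\}$.

For (b), Lemma 1 shows that (4) has gain at most $\gamma$ at each point of $\Delta_d$. We extend this bound to $\Delta$. Fix an input with $\|\omega\|_\infty\le1$. Let $u^\alpha=(x^\alpha,\omega)$, and let $o^\alpha=(y^\alpha,z^\alpha)$ be the outputs of the plant at $\alpha$.

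If $\alpha,\alpha+\vartheta\in\Delta$, then $x^{\alpha+\vartheta}-x^\alpha$ solves the equation of Lemma 3(a) at $\alpha$, with

$$
p=\mathbf A(\vartheta)u^{\alpha+\vartheta},\qquad p'=\mathbf G(\vartheta)u^{\alpha+\vartheta}.
$$

Its peak norm is therefore at most $K|\vartheta|_1$. Replacing $u^{\alpha+\vartheta}$ by $u^\alpha$ in $p$ and $p'$ gives a solution that is linear in $\vartheta$, and changes the solution by at most $K|\vartheta|_1^2$. Consequently there is a linear map $\ell_\alpha$ with

$$
\|o^{\alpha+\vartheta}-o^\alpha-\ell_\alpha(\vartheta)\|_\infty\le K|\vartheta|_1^2 . \tag{E.1}
$$

Fix $\alpha$. Draw $i_1,\dots,i_d$ independently with law $\alpha$, on an auxiliary probability space, and put

$$
\alpha_{(j)}=\big(\mathbf e_{i_1}+\dots+\mathbf e_{i_j}+(d-j)\alpha\big)/d .
$$

This is a martingale in $\Delta$ that starts at $\alpha$, ends in $\Delta_d$, and has steps of length at most $2/d$. Sum (E.1) along it and average, so that the linear terms vanish. If $(c_g)_{g\in\Delta_d}$ is the law of $\alpha_{(d)}$, we obtain

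$$
\Big\|o^\alpha-\sum_gc_go^g\Big\|_\infty\le K/d .
$$

Let $\varrho=y^\alpha-\sum_gc_gy^g$. Drive the plant at $g$ with the input $\omega+D^+(g)\varrho$, whose peak norm is at most $1+K/d$. By (S), its measurement is $y^g+\varrho$, and the $c_g$-average of these measurements is exactly $y^\alpha$. The average of the signals to be estimated differs from $z^\alpha$ by at most $K/d$. Since the filter is linear,

$$
\|\tilde z^\alpha\|_\infty\le\gamma(1+K/d)+K/d .
$$

Finally, $\gamma\le\gamma^*+\varepsilon/2\le K$. The right side is thus at most $\gamma^*+\varepsilon$ when the constant in the statement is large enough. ∎
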